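# SHARP FLUCTUATION BOUNDS FOR THE ERGODIC ALGORITHM FOR MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the continuous-time ergodic algorithm with square-integrable steps for a solvable monotone variational inequality in a Hilbert space. We prove that, in each fixed direction, its output makes at most $32R^2/\varepsilon^2$ jumps of size $\varepsilon$ or more, where $R$ depends only on the steps and the initial distance to a solution. In $\mathbb R^m$ it makes at most $32mR^2/\varepsilon^2$ such jumps in norm. When $m$ exceeds a constant multiple of $\log^3(1/\varepsilon)$, the first bound is optimal up to a constant factor and the second up to a factor $O(\log^3(1/\varepsilon))$. The same bounds hold for the discrete algorithm, for monotone equilibrium problems and in Baillon's nonlinear ergodic theorem. For odd nonexpansive mappings we also prove a dimension-free bound on the quadratic variation of the ergodic means in norm.

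**Keywords.** Ergodic algorithm; Variational inequality; Jump inequality; Nonlinear ergodic theorem; Self-contracted curve.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set and $A:C\to H$ a monotone mapping. We study the problem
$$\text{find } x^*\in C \text{ such that } \langle A(x^*),y-x^*\rangle\ge0\quad\forall y\in C, \tag{VI}$$
whose solution set is denoted by $\mathrm{Sol}(A,C)$. The projection method need not converge for this problem, but its weighted averages behave better. The resulting ergodic algorithm is
$$x^{k+1}=P_C\big(x^k-\lambda_kA(x^k)\big),\qquad z^k=\frac{\sum_{i=0}^k\lambda_ix^i}{\sum_{i=0}^k\lambda_i}; \tag{1.1}$$
see Bruck [1] and Iiduka and Yamada [2]. Hai [3] introduced the continuous-time version
$$\dot x(t)=\delta\big\{P_C\big(x(t)-\lambda(t)A(x(t))\big)-x(t)\big\},\qquad \lambda(t)=\frac{\alpha(t)}{\max\{1,\|A(x(t))\|\}}, \tag{1.2}$$
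with output
$$z(t)=\frac{\int_0^t\lambda(s)x(s)\,ds}{\int_0^t\lambda(s)\,ds},\qquad t>0. \tag{1.3}$$
For a solvable problem in $\mathbb R^m$ with continuous $A$ and $\alpha\in L^2\setminus L^1$, it is shown in [3] that $z(t)$ tends to a solution. These results belong to the same family as Baillon's theorem [4] on weak convergence of the Cesàro means of a nonexpansive mapping; see the survey [5].

It is natural to ask how fast the output settles down. The familiar estimates of the gap function, such as those in [6], do not control the position of $z(t)$. In fact, no uniform rate for $z(t)$ exists, as one sees from $A(x)=\sigma x$ with $\sigma\downarrow0$. In probability and linear ergodic theory, the standard substitute for a rate is a bound on the number of $\varepsilon$-jumps or on the $r$-variation [7, 8, 9]. In particular, the Cesàro means of a linear contraction of $H$ have uniformly bounded $2$-variation in norm [10]; see also [11].

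This last statement fails for nonlinear mappings, whose means need not converge in norm [12, 13]. Norm convergence does hold for odd nonexpansive mappings [14] and, more generally, when $\|Tx+Ty\|\le\|x+y\|$ [15]. The closest quantitative results that we know are rates of metastability. Kohlenbach [16] extracted one for Baillon's theorem from a weak compactness argument, and Safarik [17] obtained one for the theorem of [15]. For Banach spaces see [18], and for continuous-time quasi-Fejér systems see [19]. A jump bound is stronger information than a rate of metastability [20]. To our knowledge, none was available for these nonlinear ergodic theorems or for (1.1) and (1.2).

Let $x^*\in\mathrm{Sol}(A,C)$, let $\alpha\in L^2$, and put
$$R^2=\|x(0)-x^*\|^2+\delta\int_0^\infty\alpha(t)^2dt. \tag{1.4}$$
We prove the following.

- For every unit vector $\xi$, the function $\langle z(t),\xi\rangle$ makes at most $32R^2/\varepsilon^2$ jumps of size at least $\varepsilon$, and its $r$-variation is at most $c_rR$ for $r>2$. In $\mathbb R^m$, the curve $z$ makes at most $32mR^2/\varepsilon^2$ such jumps in norm (Theorem 3.1).
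- If $C=-C$, $A$ is odd and $\int_0^\infty\lambda=\infty$, then the $2$-variation of $z$ in norm is at most $30R$, with $x^*=0$ (Theorem 3.2).
- In the dimension-free bounds of Theorem 3.1, neither the order $\varepsilon^{-2}$ nor the range $r>2$ can be improved. For $m$ at least a constant multiple of $\log^3(1/\varepsilon)$, the order $m/\varepsilon^2$ is optimal up to a factor $O(\log^3(1/\varepsilon))$ (Theorem 4.1).

The proof of Theorem 3.1 combines two inequalities of [3], numbered (3.8) and (3.9) there. Each contains a free test point. We test the second at a point of the trajectory and the first at a later average. This shows that the increments of $z$ are almost orthogonal, much like those of a martingale.

Section 2 contains notation and two lemmas. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 treats equilibrium problems, algorithm (1.1) and the ergodic theorems of [4, 14, 15].

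## 2. PRELIMINARIES

A mapping $A$ is monotone if $\langle A(x)-A(y),x-y\rangle\ge0$ on its domain. It is strongly monotone if the right side can be replaced by $\mu\|x-y\|^2$ with $\mu>0$. We use the following standard facts.

**Proposition 2.1.**

(i) [21] *The projection $P_C$ is nonexpansive. If $A$ is continuous, $\bar x\in C$ and $\langle A(c),\bar x-c\rangle\le0$ for all $c\in C$, then $\bar x\in\mathrm{Sol}(A,C)$.*

(ii) [22] *A Lipschitz mapping from a subset of $\mathbb R^m$ to $\mathbb R^m$ extends to $\mathbb R^m$ with the same constant.*

(iii) [23] *If $G$ is the mean of $q$ independent random variables with values in $[-L,L]$, then $\mathbb P(G\le \mathbb EG-t)\le\exp(-qt^2/(2L^2))$ for $t>0$.*

**Definition 2.1.** Let $u$ be a real or $H$-valued function on $J\subset\mathbb R$. A *chain* of $u$ of length $N$ is a family
$$\Delta_j=u(t_j)-u(s_j),\qquad s_1\le t_1\le s_2\le t_2\le\dots\le s_N\le t_N\ \text{ in } J.$$
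The *number of $\varepsilon$-jumps* $\mathcal N_\varepsilon(u)$ is the supremum of the lengths of chains with $\|\Delta_j\|\ge\varepsilon$ for all $j$. For $r\ge1$, the *$r$-variation* $V_r(u)=V_r(u;J)$ is the supremum of $(\sum_j\|\Delta_j\|^r)^{1/r}$ over all chains.

Note that $V_r$ is a seminorm and that a subfamily of a chain is a chain.

**Lemma 2.1.** *Let $g:[0,\tau]\to\mathbb R$ be continuous, let $\lambda>0$ be integrable, and put $\bar g(t)=\int_0^t\lambda g\big/\int_0^t\lambda$. Then $V_1(\bar g;(0,\tau])\le V_1(g;[0,\tau])$. The same holds for a finite sequence $g_k$ and its averages $\sum_{i\le k}\lambda_ig_i/\sum_{i\le k}\lambda_i$ with $\lambda_i>0$.*

*Proof.* With $\Lambda(t)=\int_0^t\lambda$, we have
$$\bar g(t)=\int_0^1g\big(\Lambda^{-1}(\theta\Lambda(t))\big)\,d\theta.$$
For each $\theta$, the integrand is $g$ composed with a nondecreasing function of $t$, so its variation is at most $V_1(g)$. For sequences, take $\Lambda(k)=\sum_{i\le k}\lambda_i$ and $\Lambda^{-1}(s)=\min\{k:\Lambda(k)\ge s\}$. □

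For $r>2$, put $c_r=\sqrt{32}\,\big(\sum_{j\ge1}j^{-r/2}\big)^{1/r}$.

**Lemma 2.2.** *Let $J\subset\mathbb R$ be unbounded above. Suppose that $z:J\to H$ satisfies $\|z(t)\|\le R$ and*
$$V_1\big(\langle z(\cdot),z(\tau)\rangle;\ J\cap(-\infty,\tau]\big)\le7R^2\qquad\forall\tau\in J. \tag{2.1}$$
*Then every chain of $z$ of length $N$ satisfies*
$$\sum_{i,j=1}^N|\langle\Delta_i,\Delta_j\rangle|\le32R^2N. \tag{2.2}$$
*For all $\varepsilon>0$, $r>2$ and unit vectors $\xi$,*
$$\mathcal N_\varepsilon(\langle z,\xi\rangle)\le\frac{32R^2}{\varepsilon^2},\qquad V_r(\langle z,\xi\rangle)\le c_rR. \tag{2.3}$$
*If $H=\mathbb R^m$, then also*
$$\mathcal N_\varepsilon(z)\le\frac{32mR^2}{\varepsilon^2},\qquad V_r(z)\le c_r\sqrt m\,R. \tag{2.4}$$
*In every dimension, $z(t)$ converges weakly as $t\to\infty$.*

*Proof.* Applying (2.1) with $\tau=s_j$ and with $\tau=t_j$ gives
$$\sum_{i<j}|\langle\Delta_i,\Delta_j\rangle|\le14R^2\qquad\text{for each } j.$$
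Since $\|\Delta_j\|^2\le4R^2$, we obtain (2.2).

Let $\sigma_j$ be the sign of $\langle\Delta_j,\xi\rangle$. Then
$$\sum_j|\langle\Delta_j,\xi\rangle|\le\Big\|\sum_j\sigma_j\Delta_j\Big\|\le R\sqrt{32N}.$$
This gives the jump bound in (2.3). Applied to subfamilies, it shows that the $j$-th largest of the numbers $|\langle\Delta_i,\xi\rangle|$ is at most $R\sqrt{32/j}$. This gives the variation bound.

If $H=\mathbb R^m$, discard the zero increments and form the symmetric matrix $Q=\sum_j\Delta_j\Delta_j^{\top}/\|\Delta_j\|$. Then
$$\Big(\sum_j\|\Delta_j\|\Big)^2=(\operatorname{tr}Q)^2\le m\operatorname{tr}Q^2=m\sum_{i,j}\frac{\langle\Delta_i,\Delta_j\rangle^2}{\|\Delta_i\|\|\Delta_j\|}\le32mR^2N,$$
and (2.4) follows in the same way.

Finally, (2.3) shows that each $\langle z(t),\xi\rangle$ has a limit. As $z$ is bounded, it converges weakly. □

**Assumption 2.1.**

- (A1) The mapping $A:C\to H$ is monotone and continuous.
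- (A2) A point $x^*\in\mathrm{Sol}(A,C)$ is given.
- (A3) $\delta>0$, and $\alpha:[0,\infty)\to(0,\infty)$ is continuous and square-integrable.

A *solution* of (1.2) is a $C^1$ function $x:[0,\infty)\to C$ satisfying the equation. Our estimates apply to every solution, so uniqueness is not needed.

## 3. MAIN RESULTS

**Theorem 3.1.** *Under Assumption 2.1, let $x$ be a solution of (1.2), and define $z$ and $R$ by (1.3) and (1.4). Then $z$ satisfies (2.2) and (2.3), and also (2.4) if $H=\mathbb R^m$. In particular, for every unit vector $\xi$ and every $\varepsilon>0$,*
$$\mathcal N_\varepsilon(\langle z,\xi\rangle)\le\frac{32R^2}{\varepsilon^2}.$$
*Moreover, $z(t)$ converges weakly. If $\int_0^\infty\lambda=\infty$, the limit belongs to $\mathrm{Sol}(A,C)$.*

*Proof.* After a translation, $x^*=0$. Put
$$\Lambda(t)=\delta\int_0^t\lambda(s)\,ds,\qquad\psi(t)=\|x(t)\|^2+\delta\int_t^\infty\alpha(s)^2ds.$$
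The first two steps follow [3].

**Step 1:** *A differential inequality.* Let $c\in C$ and $y=P_C(x-\lambda A(x))$. Since $P_C$ is nonexpansive and $\lambda\|A(x)\|\le\alpha$,
$$\frac d{dt}\|x-c\|^2=2\delta\langle x-c,y-x\rangle\le\delta\big(\|y-c\|^2-\|x-c\|^2\big)\le2\delta\lambda\langle A(x),c-x\rangle+\delta\alpha^2.$$
Equivalently,
$$\dot\psi(t)-2\langle\dot x(t),c\rangle\le2\dot\Lambda(t)\langle A(x(t)),c-x(t)\rangle\qquad\forall c\in C. \tag{3.1}$$
Take $c=0$. As $\langle A(x),x\rangle\ge\langle A(0),x\rangle\ge0$, the function $\psi$ is nonincreasing. Hence
$$\|x(t)\|^2\le\psi(t)\le\psi(0)=R^2,\qquad \|z(t)\|\le R.$$

**Step 2:** *Testing an average against the trajectory.* Fix $\tau>0$. By monotonicity, we may replace $A(x(t))$ by $A(c)$ in (3.1). Integration over $[0,\tau]$ gives
$$2\Lambda(\tau)\langle A(c),z(\tau)-c\rangle\le\psi(0)-2\langle x(0),c\rangle+2\langle x(\tau),c\rangle-\psi(\tau)\le(R+\|c\|)^2, \tag{3.2}$$
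where we used $2\langle x(\tau),c\rangle\le\psi(\tau)+\|c\|^2$. The choice $c=x(t)$ yields
$$\langle A(x(t)),z(\tau)-x(t)\rangle\le\frac{2R^2}{\Lambda(\tau)}\qquad\forall t\ge0. \tag{3.3}$$

**Step 3:** *Testing the trajectory against an average.* Since $C$ is closed and convex, $z(\tau)\in C$. Let $g(t)=\langle x(t),z(\tau)\rangle$. Taking $c=z(\tau)$ in (3.1) and using (3.3), we get
$$2\dot g(t)\ge\dot\psi(t)-4R^2\,\frac{\dot\Lambda(t)}{\Lambda(\tau)}. \tag{3.4}$$
The right side is nonpositive, and its integral over $[0,\tau]$ is at least $-5R^2$. Therefore
$$\int_0^\tau|\dot g|=g(\tau)-g(0)+2\int_0^\tau\max\{-\dot g,0\}\le2R^2+5R^2=7R^2.$$
The weighted average of $g$ is $\langle z(\cdot),z(\tau)\rangle$. Thus Lemma 2.1 gives (2.1), and Lemma 2.2 applies.

**Step 4:** *The limit.* The weak limit $\bar z$ lies in $C$. If $\Lambda(\tau)\to\infty$, then (3.2) gives $\langle A(c),\bar z-c\rangle\le0$ for all $c\in C$. By Proposition 2.1(i), $\bar z\in\mathrm{Sol}(A,C)$. □

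If $\int_0^\infty\alpha=\infty$ and $A$ is bounded on bounded sets, then $\int_0^\infty\lambda=\infty$. In $\mathbb R^m$ this boundedness follows from continuity, so we recover the convergence proved in [3, Theorem 3.1]. We also obtain an explicit rate of metastability.

**Corollary 3.1.** *In the setting of Theorem 3.1, let $0<t_0\le t_1\le\cdots$, $\varepsilon>0$ and $\|\xi\|=1$. There is an index $j\le32R^2/\varepsilon^2$ such that $|\langle z(s)-z(s'),\xi\rangle|<\varepsilon$ for all $s,s'\in[t_j,t_{j+1}]$.*

*Proof.* Otherwise each of these intervals contains an $\varepsilon$-jump, contrary to (2.3). □

For symmetric problems, we can estimate the increments in norm with no dependence on the dimension. The proof of the next lemma uses the usual separation into long and short variations [8, 9].

**Lemma 3.1.** *Let $x_k\in H$ and $\psi_k\ge0$ satisfy $\|x_0\|^2+\psi_0\le2R^2$ and*
$$2\langle x_{k+1},x_{l+1}\rangle+\psi_{k+1}+\psi_{l+1}\le2\langle x_k,x_l\rangle+\psi_k+\psi_l\qquad\forall k,l\ge0. \tag{3.5}$$
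*Then the sequence $z_n=\frac1n\sum_{k<n}x_k$ satisfies $V_2(z)\le30R$.*

*Proof.* **Step 1:** *Dyadic energies.* Let $b_{k,i}$ and $\bar\psi_{k,i}$ be the means of the two sequences over the indices in $[i2^k,(i+1)2^k)$. Put $e_{k,i}=\|b_{k,i}\|^2+\bar\psi_{k,i}$. Iterating and averaging (3.5) shows that
$$e_{k,i}+e_{k,i+h}-\|b_{k,i}-b_{k,i+h}\|^2\quad\text{is nonincreasing in } i \tag{3.6}$$
for all $k,h\ge0$. In particular, so is $e_{k,i}$.

For $k\le l$, let $E(k,l)$ be the mean of $e_{k,i}$ over $0\le i<2^{l-k}$. It is nonincreasing in $l$. Put $X_k(s)=b_{k,\lfloor s/2^k\rfloor}$. The Pythagorean identity gives
$$E(k,l)-E(k',l)=2^{-l}\int_0^{2^l}\|X_k-X_{k'}\|^2ds\qquad(k\le k'\le l), \tag{3.7}$$
because the terms containing $\psi$ cancel. Hence $E$ is nonincreasing in both variables, and $0\le E\le2R^2$.

**Step 2:** *Dyadic times.* Fix $k<l$, put $n=2^{l-k}$, and write $b_i=b_{k,i}$ and $e_i=e_{k,i}$. Let
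$$\zeta_i=2\|b_i-z_{2^{l+1}}\|^2+e_0-e_i\ge0.$$
By (3.7), the mean of $\zeta_i$ over $i<2n$ is at most $2\big(E(k,k)-E(l+1,l+1)\big)$. By (3.6) and $e_h\le e_0$,
$$\|b_0-b_h\|^2\le\zeta_i+\zeta_{i+h}.$$
Averaging over $0\le i,h<n$ and using convexity, we obtain
$$\|z_{2^k}-z_{2^l}\|^2\le8\big(E(k,k)-E(l+1,l+1)\big).$$
When this is summed along a chain, each difference $E(j,j)-E(j+1,j+1)$ is counted at most twice. So the sequence $(z_{2^k})_k$ has $2$-variation at most $\sqrt{32}\,R$.

**Step 3:** *Between dyadic times.* For integers $t\in[2^l,2^{l+1}]$,
$$z_t-z_{2^{l+1}}=\sum_{k=0}^lY_k(t),\qquad Y_k(t)=\frac1t\int_0^t(X_k-X_{k+1})\,ds.$$
On a dyadic interval $I$ of length $2^{k+1}$, the integrand equals a vector $d_I$ on the first half and $-d_I$ on the second. For $t\in I\cap[2^l,2^{l+1}]$, therefore,
$$Y_k(t)=\frac{\operatorname{dist}(t,\partial I)}{t}\,d_I.$$
The scalar factor is unimodal, with values in $[0,2^{k-l}]$. So the squared $2$-variation of $Y_k$ on this set is at most $2\cdot4^{k-l}\|d_I\|^2$.

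Since $Y_k$ vanishes where two such intervals meet, an increment joining different intervals is a sum of two increments inside single intervals. This costs a factor $2$. With $j=l-k$, (3.7) gives
$$V_2(Y_k;[2^l,2^{l+1}])^2\le4\cdot4^{-j}\sum_{I\subset[0,2^{l+1}]}\|d_I\|^2\le4\cdot2^{-j}\big(E(k,l+1)-E(k+1,l+2)\big).$$
For fixed $j$, the sum over $l\ge j$ telescopes and is at most $8\cdot2^{-j}R^2$. Let $W_l$ be the $2$-variation of $z$ on $[2^l,2^{l+1}]$. Minkowski's inequality yields
$$\Big(\sum_lW_l^2\Big)^{1/2}\le\sqrt8\,R\sum_{j\ge0}2^{-j/2}\le10R.$$

**Step 4:** *Conclusion.* Write $z_n=z_{2^l}+r_n$ for $2^l\le n<2^{l+1}$, so that $\|r_n\|\le W_l$. In a chain of $r$, the increments inside this block contribute at most $W_l^2$ to the sum of squares. At most two other increments have an endpoint in the block, and each such endpoint contributes at most $2W_l^2$. Hence $V_2(r)^2\le5\sum_lW_l^2$, and
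$$V_2(z)\le(\sqrt{32}+10\sqrt5)R\le30R.\qquad\square$$

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that $C=-C$, $A(-x)=-A(x)$ and $\int_0^\infty\lambda=\infty$, and take $x^*=0$. Then $V_2(z)\le30R$. Consequently, $\mathcal N_\varepsilon(z)\le900R^2/\varepsilon^2$, and $z(t)$ converges in norm to a solution.*

*Proof.* Put $u=x\circ\Lambda^{-1}$ and $\Psi=\psi\circ\Lambda^{-1}$. Inequality (3.1) becomes
$$\dot\Psi(s)-2\langle\dot u(s),c\rangle\le2\langle A(u(s)),c-u(s)\rangle.$$
Take $c=-u(s')$, and add the same inequality with $s$ and $s'$ exchanged. The right side of the sum is
$$-2\langle A(u(s))-A(-u(s')),\,u(s)+u(s')\rangle\le0.$$
Thus $2\langle u(s+h),u(s'+h)\rangle+\Psi(s+h)+\Psi(s'+h)$ is nonincreasing in $h$.

For each $\eta>0$, Lemma 3.1 therefore applies to $x_k=u(k\eta)$ and $\psi_k=\Psi(k\eta)$. As $\eta\downarrow0$, the mean of the first $\lceil\Lambda(t)/\eta\rceil$ points tends to $z(t)$. Passing to the limit in each chain gives $V_2(z)\le30R$. The remaining assertions follow from this and Theorem 3.1. □

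## 4. OPTIMALITY OF THE BOUNDS

**Theorem 4.1.** *There is an absolute constant $K$ with the following property. Fix $\delta$ and $\alpha$ satisfying (A3), $\int_0^\infty\alpha=\infty$ and $\delta\int_0^\infty\alpha^2\le1$. Each statement below holds for some instance of (1.2) in which $C=\mathbb R^m$, $A$ is Lipschitz continuous and strongly monotone, and $R^2\le2$.*

(i) *Given $0<\varepsilon\le1/50$ and $m\ge K\log^3(1/\varepsilon)$, there is a unit vector $\xi$ with $\mathcal N_\varepsilon(\langle z,\xi\rangle)\ge(26\varepsilon)^{-2}$.*

(ii) *Given $\varepsilon$ and $m$ as in (i),*
$$\mathcal N_\varepsilon(z)\ge\frac m{K\varepsilon^2\log^3(1/\varepsilon)}.$$

(iii) *Given $W>0$ and any sufficiently large $m$, there is a unit vector $\xi$ with $V_2(\langle z,\xi\rangle)\ge W$.*

By (iii), the linear inequality of [10] fails for nonlinear problems even when it is tested against a single vector.

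For a continuous, piecewise $C^1$ curve $\gamma:[0,\ell]\to\mathbb R^d$, put
$$D_\gamma(a,b)=\langle\gamma'(a),\gamma(b)-\gamma(a)\rangle,$$
where $a<b$ and $a$ is not a corner. Curves with $D_\gamma\ge0$ are known as self-contracted; see [24, 25]. The idea that such a curve becomes a trajectory after it is slowed down appears in [25] for gradient flows. We need a version that also controls the average. We regard $\mathbb R^d$ as a subspace of $\mathbb R^m$.

**Lemma 4.1.** *Let $\delta,\alpha$ be as in Theorem 4.1. Let $D_\gamma\ge0$, $m>d$, $\eta>0$ and $0\le a_0<\dots<a_N\le\ell$. There are a Lipschitz continuous, strongly monotone $A:\mathbb R^m\to\mathbb R^m$ with a zero $x^*$, a solution of (1.2) with $C=\mathbb R^m$, and times $0<t_0<\dots<t_N$ such that*
$$\|z(t_j)-\gamma(a_j)\|\le\eta\quad\forall j,\qquad\|x(0)-x^*\|\le\|\gamma(0)-\gamma(\ell)\|+\eta.$$

*Proof.* **Step 1:** *Smoothing.* For $\sigma>0$, put $\tilde\gamma(a)=(\gamma(a),\sigma a)$ and $M=\sup\|\tilde\gamma'\|$. Then $D_{\tilde\gamma}(a,b)\ge\sigma^2(b-a)$. The condition $D_\gamma\ge0$ implies that the one-sided derivatives of $\gamma$ at a corner have nonnegative inner product. So there is $h_0>0$ such that
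$$\langle\tilde\gamma'(a),\tilde\gamma'(a')\rangle\ge\sigma^2/2\qquad\text{whenever } |a-a'|\le2h_0.$$

For small $h\le h_0$, let $\Gamma(a)=h^{-1}\int_a^{a+h}\tilde\gamma$ on $[0,\ell']$, where $\ell'=\ell-h$. Then $\Gamma'$ is Lipschitz, with some constant $M'$. We claim that
$$D_\Gamma(a,b)\ge\tfrac12\sigma^2(b-a). \tag{4.1}$$
If $b-a\le h_0$, this follows from $D_\Gamma(a,b)=\int_a^b\langle\Gamma'(a),\Gamma'(s)\rangle ds$. If $b-a>h_0$, then
$$D_\Gamma(a,b)\ge\frac1h\int_0^hD_{\tilde\gamma}(a+s,b+s)\,ds-2M^2h\ge\sigma^2(b-a)-2M^2h,$$
which gives (4.1) once $4M^2h\le\sigma^2h_0$. In particular, $\Gamma$ is bi-Lipschitz.

**Step 2:** *The mapping.* For $\kappa>2MM'/\sigma^2$, define
$$v(a)=e^{-\kappa a}-e^{-\kappa\ell'},\qquad A(\Gamma(a))=-v(a)\Gamma'(a)/M.$$
For $a<b$, we have $v(a)-v(b)\ge\kappa e^{-\kappa b}(b-a)$ and $0\le v(b)\le e^{-\kappa b}$. Hence
$$\begin{aligned}M\langle A(\Gamma(b))-A(\Gamma(a)),\Gamma(b)-\Gamma(a)\rangle&=(v(a)-v(b))D_\Gamma(a,b)-v(b)\langle\Gamma'(b)-\Gamma'(a),\Gamma(b)-\Gamma(a)\rangle\\&\ge e^{-\kappa b}\big(\tfrac12\kappa\sigma^2-MM'\big)(b-a)^2.\end{aligned}$$
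Thus $A$ is strongly monotone and Lipschitz on the curve. For small $\theta>0$, the mapping $I-\theta A$ is a strict contraction there. Extend it by Proposition 2.1(ii) to a strict contraction $Q$ of $\mathbb R^m$, and put $A=(I-Q)/\theta$. This mapping is Lipschitz, is strongly monotone, and vanishes at $x^*=\Gamma(\ell')$.

**Step 3:** *The average.* Let $\dot a=\delta\alpha(t)v(a)/M$ with $a(0)=0$. Then $a(t)$ increases strictly to $\ell'$. Since $\|A\|\le1$ on the curve, $x(t)=\Gamma(a(t))$ solves (1.2) with $\lambda=\alpha$.

Put $F(a)=\int_0^ads/v(s)$. Then $F''\ge\kappa F'$, and so $F'\ge\kappa F$. Changing variables in (1.3), with $a=a(t)$, we find
$$\|z(t)-x(t)\|\le\frac M{F(a)}\int_0^a(a-s)F'(s)\,ds=\frac M{F(a)}\int_0^aF(s)\,ds\le\frac M\kappa.$$
Choose increasing times $t_j>0$ with $|a(t_j)-a_j|\le2h$. Both errors in the statement are at most $\sigma\ell+3Mh+M/\kappa$. It remains to choose $\sigma$, then $h$, and then $\kappa$. □

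The next lemma gives a curve that resembles a Brownian helix down to scale $1/n$ but uses few coordinates. It is in the spirit of Kahane's quasi-helices [26], with additional control of the derivative.

**Lemma 4.2.** *For every integer $n\ge3$, there is a smooth curve $\beta_n$ on the unit sphere of $\mathbb R^d$, with $d\le505\log^3n$, such that $\langle\beta_n(a),\beta_n(b)\rangle=k_n(b-a)$, where*
$$k_n(h)\ge0,\qquad-k_n'(h)\ge\tfrac1{16}\min\{1,nh\}\qquad(0\le h\le1). \tag{4.2}$$

*Proof.* Put $L=\log n$ and $q=\lceil250L^3\rceil$. Choose $\omega_1,\dots,\omega_q$ independently with density $1/(L\omega)$ on $[1,n]$, and set
$$\mu_j=\frac L{q\omega_j},\qquad G(h)=\frac Lq\sum_{j=1}^q\sin(\omega_jh).$$
Then $\mathbb EG(h)=\operatorname{Si}(nh)-\operatorname{Si}(h)$, where $\operatorname{Si}(s)=\int_0^st^{-1}\sin t\,dt$.

The function $G-\mathbb EG$ is $2Ln$-Lipschitz, and $[0,1]$ has a $1/(10Ln)$-net with at most $6Ln$ points. Apply Proposition 2.1(iii) with $t=1/5$ on this net. It follows that $G\ge\mathbb EG-2/5$ on $[0,1]$, except with probability at most $6Ln\cdot n^{-5}<1/2$. Also $\mathbb E\sum_j\mu_j<1$, so $\sum_j\mu_j\le2$ with probability greater than $1/2$. Fix frequencies with both properties.

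We have $\operatorname{Si}(s)\ge\operatorname{Si}(1)>9/10$ for $s\ge1$, and $\operatorname{Si}(h)\le h\le2\sin h$ on $[0,1]$. Hence $2\sin h+G(h)\ge1/2$ on $[1/n,1]$. On $[0,1/n]$ this function is concave and vanishes at $0$, so it is at least $nh/2$ there.

Put $\mu_0=6-\sum_{j=1}^q\mu_j\ge4$. Identifying $\mathbb C$ with $\mathbb R^2$, define
$$\beta_n(a)=\frac1{\sqrt8}\Big(\sqrt{\mu_0},\ \sqrt2\,e^{\mathrm ia},\ \sqrt{\mu_1}\,e^{\mathrm i\omega_1a},\dots,\sqrt{\mu_q}\,e^{\mathrm i\omega_qa}\Big).$$
Then $d=2q+3\le505L^3$ and
$$8k_n(h)=\mu_0+2\cos h+\sum_{j=1}^q\mu_j\cos(\omega_jh).$$
Thus $k_n(0)=1$, $k_n\ge0$ and $-8k_n'(h)=2\sin h+G(h)$. □

*Proof of Theorem 4.1.* **Step 1:** *Joining blocks.* Given $n_1,\dots,n_B\ge3$, place the curves $\beta_{n_i}$ in mutually orthogonal spaces. Let $\ell=2B-1$ and $I_i=[2i-2,2i-1]$. On $I_i$, put $\beta(a)=\beta_{n_i}(a-2i+2)$. On the link between $I_i$ and $I_{i+1}$, put
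$$\beta(2i-1+\theta)=\cos\tfrac{\pi\theta}2\;\beta_{n_i}(1)+\sin\tfrac{\pi\theta}2\;\beta_{n_{i+1}}(0),\qquad0\le\theta\le1.$$
Since $\|\beta\|=1$, we have $D_\beta(a,b)=\langle\beta'(a),\beta(b)\rangle$. For $a\in I_i$,
$$D_\beta(a,b)=\begin{cases}-k_{n_i}'(b-a),&b\in I_i,\\ \cos\frac{\pi\theta}2\;D_\beta(a,2i-1),&b=2i-1+\theta,\ 0\le\theta\le1,\\0,&b\ge2i.\end{cases} \tag{4.3}$$
Now let $a=2i-1+\theta$ lie in a link. Then $D_\beta(a,b)$ equals $\frac\pi2\sin\frac{\pi(b-a)}2$ if $b\le2i$, and $\frac\pi2\cos\frac{\pi\theta}2\,\langle\beta_{n_{i+1}}(0),\beta(b)\rangle$ if $b\ge2i$. By (4.2), $D_\beta\ge0$ in all cases. Also $\|\beta(0)-\beta(\ell)\|^2\le2$.

**Step 2:** *Proof of (ii).* Take all $n_i$ equal to $n=\lfloor(26\varepsilon)^{-2}\rfloor\ge3$. Each block has dimension $d\le4040\log^3(1/\varepsilon)$. For $m\ge2d$, take $B=\lfloor(m-1)/d\rfloor\ge m/(2d)$. Inside a block, (4.2) gives
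$$\|\beta(a+1/n)-\beta(a)\|^2=2\big(k_n(0)-k_n(1/n)\big)\ge\frac1{16n}.$$
So $\gamma=\beta/2$ has a chain of $Bn$ increments of norm greater than $\varepsilon$, and its endpoints are at distance less than $1$. Lemma 4.1 with small $\eta$ gives $\mathcal N_\varepsilon(z)\ge Bn$ and $R^2\le2$. This proves (ii).

**Step 3:** *Oscillation in a fixed plane.* Let $n\ge3$ and $n_i=n\ell^{4(i-1)}$. Define $\phi:[0,\ell]\to\mathbb C$ by
$$\phi(a)=\frac{e^{2\pi\mathrm in_ia}}{8\pi\sqrt{n_i}}\qquad(a\in I_i),$$
and let $\phi$ be affine on the links. Put $\gamma(a)=\frac12(\beta(a),\phi(a),a/\ell)$. Then $\|\gamma(0)-\gamma(\ell)\|<1$ and
$$4D_\gamma(a,b)=D_\beta(a,b)+D_\phi(a,b)+(b-a)/\ell^2.$$

We check that this is nonnegative. If $a$ lies in a link, then $\phi(a)>0$, $\phi'(a)\le0$ and $|\phi(b)|\le\phi(a)$, so $D_\phi(a,b)\ge0$. If $a\in I_i$, then $D_\phi(a,b)=\langle\phi'(a),\phi(b)\rangle$, and there are three cases.

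- If $b\in I_i$, then (4.2) gives
$$|D_\phi(a,b)|=\frac{|\sin(2\pi n_i(b-a))|}{32\pi}\le D_\beta(a,b).$$
- If $b\ge2i$, then $|D_\phi(a,b)|\le\sqrt{n_i/n_{i+1}}=\ell^{-2}\le(b-a)/\ell^2$.
- If $b=2i-1+\theta$ with $0\le\theta\le1$, then the previous two cases and (4.3) give
$$D_\phi(a,b)\ge-(1-\theta)D_\beta(a,2i-1)-\theta\ell^{-2}\ge-D_\beta(a,b)-(b-a)/\ell^2,$$
because $\phi$ is affine on the link and $\cos\frac{\pi\theta}2\ge1-\theta$.

Hence $D_\gamma\ge0$.

**Step 4:** *Proof of (i) and (iii).* Let $\xi$ be the unit vector along the real axis in the plane of $\phi$. On $I_i$, the function $\langle\gamma,\xi\rangle$ has $2n_i$ successive increments of size $1/(8\pi\sqrt{n_i})$. Since $8\pi<26$, Lemma 4.1 gives an instance with $R^2\le2$ in which one chain of $\langle z,\xi\rangle$ contains, for every $i$, $2n_i$ increments of size greater than $1/(26\sqrt{n_i})$.

Taking $B=1$ and $n=\lfloor(26\varepsilon)^{-2}\rfloor$ proves (i) for every $m\ge d+4$. For general $B$ we get $V_2(\langle z,\xi\rangle)\ge\sqrt{2B}/26$, which proves (iii). □

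## 5. EXTENSION TO EQUILIBRIUM PROBLEMS AND NONEXPANSIVE MAPPINGS

Let $f:C\times C\to\mathbb R$ vanish on the diagonal. We write $w\in\partial f(x,\cdot)(x)$ if $\langle w,c-x\rangle\le f(x,c)$ for all $c\in C$.

**Assumption 5.1.**

- (B1) $f(x,y)+f(y,x)\le0$ for all $x,y\in C$.
- (B2) A point $x^*\in C$ satisfies $f(x^*,y)\ge0$ for all $y\in C$.

Part (i) of the next theorem covers the second system studied in [3]. Part (ii) includes (1.1), by taking $f(x,y)=\langle A(x),y-x\rangle$.

**Theorem 5.1.** *Let Assumption 5.1 hold. In both cases below, the averages converge weakly and satisfy (2.2) and (2.3), and also (2.4) if $H=\mathbb R^m$.*

(i) *Condition (A3) holds, $x:[0,\infty)\to C$ is locally absolutely continuous, $w(t)\in\partial f(x(t),\cdot)(x(t))$ is measurable, and (1.2) holds almost everywhere with $w(t)$ in place of $A(x(t))$. Here $z$ and $R$ are given by (1.3) and (1.4).*

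(ii) *$x^0\in C$ and $x^{k+1}=P_C(x^k-\lambda_kw^k)$, where $\lambda_k>0$ and $w^k\in\partial f(x^k,\cdot)(x^k)$. Here $z^k$ is the average in (1.1), and*
$$R^2=\|x^0-x^*\|^2+\sum_{k\ge0}\lambda_k^2\|w^k\|^2<\infty.$$

*Proof.* Translate so that $x^*=0$. If $w\in\partial f(x,\cdot)(x)$ and $w'\in\partial f(x',\cdot)(x')$, then
$$\langle w-w',x-x'\rangle\ge-f(x,x')-f(x',x)\ge0,\qquad\langle w,x\rangle\ge-f(x,0)\ge f(0,x)\ge0.$$

(i) The derivation of (3.1) is unchanged, and the second inequality above shows that $\psi$ is nonincreasing. Integrate (3.1) over $[0,\tau]$ with the fixed test point $c=x(t)$. The first inequality above then gives (3.3) with $w(t)$ in place of $A(x(t))$. Step 3 of Theorem 3.1 now applies, with derivatives taken almost everywhere.

(ii) Put $\psi_k=\|x^k\|^2+\sum_{i\ge k}\lambda_i^2\|w^i\|^2$ and $\Lambda_n=\sum_{k\le n}\lambda_k$. Nonexpansiveness of $P_C$ gives
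$$\psi_{k+1}-\psi_k-2\langle x^{k+1}-x^k,c\rangle\le2\lambda_k\langle w^k,c-x^k\rangle\qquad\forall c\in C. \tag{5.1}$$
With $c=0$, we see that $\psi_k$ is nonincreasing, so $\|x^k\|\le R$. Summing over $k\le n$ with $c=x^j$ gives $\langle w^j,z^n-x^j\rangle\le2R^2/\Lambda_n$, as in (3.3). With $c=z^n$, (5.1) then yields
$$2\langle x^{k+1}-x^k,z^n\rangle\ge\psi_{k+1}-\psi_k-4R^2\lambda_k/\Lambda_n.$$
As after (3.4), the sequence $(\langle x^k,z^n\rangle)_{k\le n}$ has variation at most $7R^2$. Apply Lemmas 2.1 and 2.2. □

**Remark 5.1.** For (1.1), the order $R^2/\varepsilon^2$ is attained already on $C=\mathbb R$. Take $A(x)=|x|^p\operatorname{sign}x$ and
$$2\varepsilon\ge r_0>\dots>r_N\ge\varepsilon,\qquad r_{N+1}=0,\qquad N\ge1.$$
Let $x^0=r_0$ and $\lambda_k=(r_k+r_{k+1})r_k^{-p}$ for $k\le N$. Then $x^k=(-1)^kr_k$ until the sequence stops at $0$, and $R^2\le36N\varepsilon^2$. As $p\to\infty$, we have $z^k\to x^k$ for $k\le N$. So $\mathcal N_\varepsilon(z)\ge N\ge R^2/(36\varepsilon^2)$ for large $p$.

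We finish with quantitative forms of the ergodic theorems of Baillon [4, 14] and Wittmann [15].

**Theorem 5.2.** *Let $D\subset H$, $T:D\to D$, $x\in D$ and $z_n=\frac1n\sum_{k<n}T^kx$.*

(i) *If $T$ is nonexpansive and has a fixed point $p$, then $(z_n)$ satisfies (2.2) and (2.3), and also (2.4) if $H=\mathbb R^m$, with $R=\|x-p\|$.*

(ii) *If $\|Ty+Ty'\|\le\|y+y'\|$ for all $y,y'\in D$, in particular if $T$ is odd and nonexpansive, then $V_2(z)\le30\|x\|$.*

*Proof.* (i) Translate so that $p=0$, and put $x_k=T^kx$ and $\psi_k=\|x_k\|^2$. The sequence $\psi_k$ is nonincreasing, and nonexpansiveness gives
$$2\langle x_{k+1},x_{l+1}\rangle-2\langle x_k,x_l\rangle\ge\psi_{k+1}-\psi_k+\psi_{l+1}-\psi_l.$$
Averaging over $0\le l<n$ and rearranging, we obtain
$$2\langle x_{k+1}-x_k,z_n\rangle\ge\psi_{k+1}-\psi_k-\frac{\|x_0-x_{k+1}\|^2-\|x_n-x_{k+1}\|^2}n\ge\psi_{k+1}-\psi_k-\frac{4R^2}n.$$
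As before, $(\langle x_k,z_n\rangle)_{k<n}$ has variation at most $7R^2$, and Lemmas 2.1 and 2.2 apply.

(ii) Apply Lemma 3.1 with $x_k=T^kx$, $\psi_k=\|x_k\|^2$ and $R=\|x\|$. □

The three lower bounds of Theorem 4.1 also hold in the setting of Theorem 5.2(i). Indeed, let $T$ be the time-$\eta$ map of the flow $\dot u=-A(u)$, with $A$ from Section 4. It is nonexpansive and fixes $x^*$. Its Cesàro means are Riemann sums for the averages $z(t)$. The finitely many strict inequalities on increments in that section therefore persist for small $\eta$.

## CONCLUSION

The ergodic algorithm has no uniform rate of convergence, but its fluctuations obey a uniform bound. For a solvable monotone problem and square-integrable steps, the output makes $O(R^2/\varepsilon^2)$ jumps in each direction, and $O(mR^2/\varepsilon^2)$ jumps in norm in $\mathbb R^m$. The first order is optimal among dimension-free bounds. We have not closed the logarithmic gap in Theorem 4.1(ii), nor determined the best order for system (1.2) when $m$ is fixed and $\varepsilon\to0$.
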